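# Local Optima and Upper Level Sets in Multiple-objective Quasiconvex Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ upper-semicontinuous quasiconvex objectives on a polytope $S$ with $f_j$ faces of dimension $j$. We show that their minimum has at most $L=\sum_j\binom{k-1}{j}f_j$ strict local maximizers, and that convex piecewise-linear objectives attain this number for every $S$ and every $k$. The set of alternatives meeting a given vector of targets has at most $L$ connected components, and here $L$ can be attained if and only if all faces of dimension less than $k$ are simplices. We also bound every Betti number of this set. The bound in degree $p$ is attained when all faces of dimension less than $k+p$ are simplices, and it is within a factor $k$ of the best possible for every polytope.

**Key words:** Multiple-objective problems; Quasiconvex maximization; Local optima; Reverse convex sets; Betti numbers

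## 1. Introduction

Let $S\subset\mathbb R^n$ be a polytope of dimension $n\ge1$, and consider the problem

$$\max_{x\in S}F(x),\qquad (P[F;S])$$

where the components $F_1,\dots,F_k$ of $F$ are quasiconvex and upper-semicontinuous on $S$. These assumptions hold throughout. The alternatives that meet a vector of targets $c\in\mathbb R^k$ form the *upper level set*

$$U(c)=\{x\in S:F_i(x)\ge c_i\text{ for }i=1,\dots,k\}.$$

A *dominator* is a subset of $S$ that meets $U(F(x))$ for every $x\in S$.

Carrizosa and Plastria [4] prove two facts about upper level sets. On a segment, $U(c)$ consists of at most $k+1$ intervals [4, Proposition 16]. In any dimension, a nonempty $U(c)$ meets a face of dimension at most $k-1$, so these faces form a dominator [4, Proposition 19]. They also suggest heuristics that move between such faces. This leads to the question studied here: on a given polytope, how many separate pieces can $U(c)$ have, and how many local optima can appear as the targets are raised?

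As an example, take a triangle with barycentric coordinates $x_1,x_2,x_3$. Let $F_i$ vanish where $0<x_i<1/3$ and on the open middle third of the edge $x_i=0$, and let $F_i=1$ elsewhere. Then $U(1,1,1)$ consists of the ten points whose coordinates are multiples of $1/3$, and each of them alone is a dominator. Each vertex is such a point, each edge has two in its relative interior, and one is interior to the triangle.

The pattern $1,2,1$ is general. Let $f_j$ be the number of $j$-dimensional faces of $S$, with $f_n=1$, and put

$$L_k(S)=\sum_{j=0}^n\binom{k-1}{j}f_j. \tag{1.1}$$

Our main results are the following.

- For every $S$ and $k$, the largest possible number of strict local maximizers of $\min_iF_i$ is exactly $L_k(S)$ (Proposition 7).
- An upper level set has at most $L_k(S)$ components. This number can be attained if and only if all faces of dimension less than $k$ are simplices (Proposition 10).
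- A similar bound holds for the $p$-th Betti number. It is attained if all faces of dimension less than $k+p$ are simplices, and it is always sharp up to a factor $\min\{k,n+1\}$ (Proposition 12).

On a segment, (1.1) equals $k+1$. Its terms vanish for $j\ge k$, which reflects the dominator theorem.

The set $U(c)$ is the complement in $S$ of $k$ convex sets, hence a feasible region of reverse convex programming [10]. Complements of convex sets in the whole space have been studied in discrete geometry. By results of Katona [11] and Kovalev [13], the complement of $r$ open convex sets in $\mathbb R^n$ has at most $\binom{r-1}{n}$ bounded components. Such components are counted through nerves in [1], and we apply that method face by face. For convex sets that need not be open, which we do not treat, see [12, 14].

If $S$ has $m$ facets and the objectives are defined on $\mathbb R^n$, adding the $m$ outer halfspaces to the family gives the bound $\binom{k+m-1}{n}$. For a simplex this equals (1.1), but in general it is far from sharp. For the cube and fixed $k$ it has order $4^n/\sqrt n$, whereas the true maximum has order $n^{k-1}2^n$ (Corollary 13). It also concerns a single level, so it does not count local optima of different values.

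Our extremal example for one level comes from another field. On a simplex it is an arrangement of compactified hyperplane amoebas, as studied by Forsberg, Passare and Tsikh [9], whose complement has $\binom{n+k}{n}$ components; see [5] for the tropical counterpart. Thus the maximal number of components on a simplex is implicit in [9] and [13] together. To our knowledge, the count of local optima, the results for general polytopes and the sharp bounds on higher Betti numbers are new.

Section 2 relates the topology of $U(c)$ to the faces of $S$. Section 3 counts local optima, and Section 4 studies when one upper level set attains the bounds. Section 5 applies the results to the location of an obnoxious facility.

## 2. Upper level sets

Faces are nonempty and include $S$ itself. We write $G^\circ$ for the relative interior of a face $G$, and $\mathscr F^j$ for the union of the faces of dimension at most $j$. We put $[k]=\{1,\dots,k\}$, and $\binom ab=0$ unless $0\le b\le a$.

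The set $U(c)$ is compact, and its complement in $S$ is the union of the sets

$$C_i(c)=\{x\in S:F_i(x)<c_i\},$$

which are convex and open in $S$. Conversely, any $k$ convex sets open in $S$ arise in this way, from the indicator functions of their complements. We omit $c$ when it is fixed.

DEFINITION 1. *The* nerve *of a face $G$ is the simplicial complex*

$$N_G(c)=\Big\{I\subset[k]:G^\circ\cap\bigcap_{i\in I}C_i(c)\ne\emptyset\Big\}.$$

All homology has rational coefficients. We write $\tilde H_*$ for reduced homology, so that the empty space and the complex $\{\emptyset\}$ have $\tilde H_{-1}=\mathbb Q$. We write $H^*$ for Čech cohomology and $H_c^*$ for its version with compact supports. In particular, $H_c^0(X)$ is the space of locally constant functions with compact support.

For compact $X$ let $\beta_p(X)=\dim H^p(X)$. For polyhedra these are the usual Betti numbers. If $\beta_0(X)$ is finite, it is the number of components of $X$, and these are open and closed in $X$.

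We use two classical theorems.

- *Alexander duality* [6, Chapter VIII, §7]. For closed $A\subset\mathbb R^j$ one has $H_c^p(A)\cong\tilde H_{j-p-1}(\mathbb R^j\setminus A)$. Restriction to a closed subset of $A$ corresponds to the inclusion of the complements.
- *The functorial nerve theorem* [2]. A finite union of open convex sets has the homology of its nerve, and the isomorphisms commute with the inclusions obtained by enlarging the sets.

Let $\Sigma_r$ be the complex of all subsets of $[k]$ with at most $r$ elements. Let $Z_r$ be the space of reduced $(r-1)$-cycles of the full simplex on $[k]$. Then $\dim Z_r=\binom{k-1}{r}$. The reduced homology of $\Sigma_r$ is $Z_r$ in degree $r-1$ and zero in all other degrees.

LEMMA 2. *For each face $G$ of dimension $j$ and each $p\ge0$,*

$$H_c^p(U(c)\cap G^\circ)\cong\tilde H_{j-p-1}(N_G(c)). \tag{2.2}$$

*This space has dimension at most $\binom{k-1}{j-p}$. For $c\le c'$, restriction to $U(c')\cap G^\circ$ corresponds to the inclusion $N_G(c)\subset N_G(c')$.*

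*Proof.* The set $G^\circ$ is homeomorphic to $\mathbb R^j$. The complement of $U(c)$ in it is the union of the open convex sets $C_i(c)\cap G^\circ$. The two theorems above give (2.2) and the last assertion. For $j\ge p$, the right side of (2.2) is a quotient of a subspace of $Z_{j-p}$. For $j<p$ it is zero. □

Put $U_j=U\cap\mathscr F^j$ and $U_{-1}=\emptyset$. The space $U_j\setminus U_{j-1}$ is the topological disjoint union of the sets $U\cap G^\circ$ with $\dim G=j$. Writing

$$E_j^p=\bigoplus_{\dim G=j}H_c^p(U\cap G^\circ),$$

the exact sequence of the compact pair $(U_j,U_{j-1})$ becomes

$$H^{p-1}(U_j)\to H^{p-1}(U_{j-1})\to E_j^p\to H^p(U_j)\to H^p(U_{j-1})\to E_j^{p+1}. \tag{2.3}$$

For $0\le p\le n$ define

$$B_{k,p}(S)=\beta_p(\mathscr F^p)+\sum_{j=p+1}^n\binom{k-1}{j-p}f_j. \tag{2.4}$$

Then $B_{k,0}(S)=L_k(S)$. For $p\ge1$, exactness of the cellular chain complex of $S$ in positive degrees gives $\beta_p(\mathscr F^p)=f_{p+1}-f_{p+2}+\cdots$.

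PROPOSITION 3. *For every upper level set $U$ and $0\le p\le n$:*

1. $\beta_p(U)\le B_{k,p}(S)$.
2. *The restriction $H^p(U)\to H^p(U\cap\mathscr F^d)$ is injective if $d\ge p+k-1$, and bijective if $d\ge p+k$.*

*Proof.* Since $\mathscr F^p$ has dimension $p$, we have $H_c^{p+1}(\mathscr F^p\setminus U_p)=0$. So $H^p(\mathscr F^p)\to H^p(U_p)$ is onto, and $\beta_p(U_p)\le\beta_p(\mathscr F^p)$. By (2.3) and Lemma 2,

$$\beta_p(U_j)\le\beta_p(U_{j-1})+\binom{k-1}{j-p}f_j.$$

Summing over $j>p$ gives Part 1.

By Lemma 2, $E_j^p=0$ for $j\ge p+k$, and $E_j^{p+1}=0$ for $j\ge p+k+1$. Applying (2.3) for all $j>d$ gives Part 2. □

REMARK 4. For $p=0$, Part 2 says that every component of $U$ meets $\mathscr F^{k-1}$, and that its intersection with $\mathscr F^k$ is connected. Taking $U=U(F(x))$ recovers the dominator theorem of [4] for upper-semicontinuous objectives.

## 3. The number of local optima

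A function that is constant on a region has infinitely many local maximizers, so we group them before counting.

DEFINITION 5. *A* peak *of $\psi:S\to\mathbb R$ is a component of a set $\{x\in S:\psi(x)\ge t\}$ on which $\psi$ is identically $t$.*

Distinct peaks are disjoint, and every strict local maximizer is a one-point peak. The next lemma bounds the components taken from a whole chain of levels by the same number as those of a single level. Its proof follows cycles through a growing complex, as is done in persistent homology [7].

LEMMA 6. *Let $c^1\le\dots\le c^N$, and let $W_1,\dots,W_N$ be pairwise disjoint, where $W_t$ is a component of $U(c^t)$. Assign to each $t$ a face of smallest dimension that meets $W_t$. Then each $j$-dimensional face is assigned at most $\binom{k-1}{j}$ times. In particular, $N\le L_k(S)$.*

*Proof.* Fix a face $G$ of dimension $j$, and let $T$ be the set of indices to which it is assigned. For $t\in T$, the compact set $W_t\cap G$ is nonempty and lies in $G^\circ$. By Proposition 3, $U(c^t)$ has finitely many components, so $W_t\cap G$ is open in $U(c^t)\cap G^\circ$. Its indicator function $\chi_t$ therefore belongs to $H_c^0(U(c^t)\cap G^\circ)$.

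Let $z_t$ be a cycle of $N_G(c^t)$ representing $\chi_t$ under (2.2). All these cycles lie in $Z_j$, so it suffices to show that they are linearly independent.

Suppose that $\sum_{t\in T}a_tz_t=0$ is a nontrivial relation, and let $s$ be the largest index with $a_s\ne0$. Every cycle occurring in the relation lies in $N_G(c^s)$. By the last assertion of Lemma 2,

$$\sum_{t\in T,\ t\le s}a_t\chi_t=0\quad\text{on }U(c^s)\cap G^\circ.$$

Evaluate this at a point of $W_s\cap G$. Since the $W_t$ are disjoint, we obtain $a_s=0$, a contradiction. □

PROPOSITION 7. *Let $\psi=\min_iF_i$.*

1. *The function $\psi$ has at most $L_k(S)$ peaks on $S$.*
2. *For every $S$ and $k$ there are convex piecewise-linear $F_1,\dots,F_k$ for which $\psi$ has exactly $L_k(S)$ strict local maximizers on $S$, with $\binom{k-1}{j}$ of them in the relative interior of each $j$-dimensional face.*

*Proof.* For Part 1, order any finite family of peaks by value and apply Lemma 6 with targets of the form $(t,\dots,t)$.

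For Part 2, choose for each face $G$ a point $p_G\in G^\circ$ and an affine function $\sigma_G$ that is zero on $G$ and positive on $S\setminus G$. Put

$$T_G=-\dim G-M\sigma_G.$$

Let $H\ne G$ be another face. If $G\subset H$, then $T_H(p_G)\le T_G(p_G)-1$. Otherwise $\sigma_H(p_G)>0$, and the same inequality holds once $M$ is large. Fix such an $M$ for all pairs of faces. There is then an open ball $D_G$ around $p_G$ such that $D_G\cap\operatorname{aff}G\subset G^\circ$ and

$$T_G>T_H+\tfrac12\quad\text{on }D_G,\text{ for all }H\ne G. \tag{3.5}$$

Suppose that $1\le j=\dim G\le k-1$. Choose affine functions $h_{G,1},\dots,h_{G,k}$ on $\operatorname{aff}G$ whose zero sets form a simple arrangement: any $j$ gradients are independent, and no $j+1$ of the hyperplanes meet. Such an arrangement has $\binom{k-1}{j}$ bounded cells [3]. After a homothety, their closures lie in $D_G$. Extend the $h_{G,i}$ to $\mathbb R^n$ through the orthogonal projection $\pi_G$ onto $\operatorname{aff}G$. For all other faces put $h_{G,i}=0$.

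Choose $\varepsilon>0$ so that all $\varepsilon|h_{G,i}|$ are at most $1/2$ on $S$, and define

$$F_i=\max_G\,(T_G+\varepsilon|h_{G,i}|).$$

These functions are convex and piecewise linear. By (3.5),

$$\psi=T_G+\varepsilon\mu_G\quad\text{on }S\cap D_G,\qquad\text{where }\mu_G=\min_i|h_{G,i}|. \tag{3.6}$$

In particular, every vertex is a strict local maximizer.

Now let $Q$ be an open bounded cell in a face $G$ of dimension $j$, where $1\le j\le k-1$. Since $\mu_G$ vanishes on the relative boundary of $Q$, it has a maximizer $y$ in $Q$. We claim that $y$ is unique. Each $|h_{G,i}|$ is affine on $Q$, and some convex combination of the gradients of those active at $y$ is zero. At least $j+1$ gradients have positive weight, so they span the direction space of $G$. At another maximizer, none of the corresponding functions is smaller than at $y$, while their weighted sum is the same. Hence they all have the same values as at $y$, which proves the claim.

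For $x\in S$ near $y$ we have $T_G(x)\le T_G(y)$ and $\mu_G(x)\le\mu_G(y)$. Equality in both requires $x\in G$ and $\pi_G(x)=y$, that is, $x=y$. By (3.6), $y$ is a strict local maximizer on $S$. We have found $L_k(S)$ strict local maximizers, and Part 1 excludes any others. □

Part 1 also applies to $\min_i\varphi_i(F_i)$ for continuous nondecreasing $\varphi_i$, and thus to weighted Chebyshev scalarizations.

Lemma 6 has a consequence that needs no scalarization. Call $x$ *strictly locally efficient* if it is an isolated point of $U(F(x))$.

COROLLARY 8. *A sequence $x^1,x^2,\dots$ in $S$ with $F(x^1)\le F(x^2)\le\cdots$ contains at most $L_k(S)$ distinct strictly locally efficient points.*

*Proof.* Apply Lemma 6 to finitely many such points, with $c^t=F(x^t)$ and $W_t=\{x^t\}$. □

## 4. Extremal upper level sets

In the construction of Proposition 7, the peaks in faces of different dimensions occur at different levels. We now ask when all faces can contribute their full share to the same upper level set.

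### 4.1. POLYTOPES WITH PRESCRIBED NERVES

The following lemma adapts the hyperplane amoebas of [9] to the faces of an arbitrary polytope. Distances are taken in any fixed norm.

LEMMA 9. *For every $q\ge1$ there are polytopes $K_1,\dots,K_q\subset S$ and $\varepsilon>0$ such that the sets $A_i=\{x\in S:\operatorname{dist}(x,K_i)<\varepsilon\}$ have the following property. For every face $G$ and nonempty $I\subset[q]$,*

$$G^\circ\cap\bigcap_{i\in I}A_i=\emptyset\iff G\text{ is a simplex and }\dim G<|I|. \tag{4.7}$$

*Proof.* Identify the vertices of $S$ with the integers $1,\dots,\nu$, and fix $\tau>\nu^2$. On each edge $uv$, let $y_i^{uv}$ be the point with barycentric coordinates proportional to $\tau^{-iu}$ and $\tau^{-iv}$. In each face $G$ that is not a simplex, choose $p_G\in G^\circ$. Let $K_i$ be the convex hull of all the points $y_i^{uv}$ and all these points $p_G$.

We first show that $G\cap\bigcap_{i\in I}K_i$ is empty precisely in the case stated in (4.7). If $G$ is not a simplex, this set contains $p_G$.

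Let $G$ be a simplex with vertex set $V$ and barycentric coordinates $(x_v)_{v\in V}$. Since $G$ is a face, $K_i\cap G$ is the convex hull of the $y_i^{uv}$ with $u,v\in V$. The vertices of $\{w\in[0,1]^V:\sum_vw_v=2\}$ are the vectors $e_u+e_v$, $u\ne v$. These vectors therefore generate the cone $\{w\ge0:2\max_vw_v\le\sum_vw_v\}$. Rescaling the coordinates gives, for $x\in G$,

$$x\in K_i\iff 2\max_{v\in V}\tau^{iv}x_v\le\sum_{v\in V}\tau^{iv}x_v. \tag{4.8}$$

Suppose that $x\in G\cap\bigcap_{i\in I}K_i$. By (4.8), for each $i\in I$ there are vertices $u_i<v_i$ whose terms are both at least $1/\nu$ times the largest term. Take $i<l$ in $I$, and write $v=v_i$, $u=u_l$. Then $x_u,x_v>0$, and

$$\tau^{iv}x_v\ge\tau^{iu}x_u/\nu,\qquad \tau^{lu}x_u\ge\tau^{lv}x_v/\nu.$$

Multiplying gives $\tau^{(l-i)(v-u)}\le\nu^2$, so $v_i\le u_l$. The pairs $u_i<v_i$ thus involve at least $|I|+1$ vertices, and $\dim G\ge|I|$.

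Conversely, let $I=\{i_1<\dots<i_r\}$ with $r\le\dim G$. Choose vertices $v_0<\dots<v_r$ of $G$. Let $x\in G$ be supported on them, with

$$x_{v_s}/x_{v_{s-1}}=\tau^{-i_s(v_s-v_{s-1})},\qquad s=1,\dots,r.$$

In (4.8), the ratio of the term of $v_s$ to that of $v_{s-1}$ is $\tau^{(i-i_s)(v_s-v_{s-1})}$. For $i=i_a$, this ratio exceeds $1$ if $s<a$, equals $1$ if $s=a$, and is below $1$ if $s>a$. The largest term therefore occurs twice, and $x\in K_{i_a}$ for every $a$.

Finally, if $G\cap\bigcap_{i\in I}K_i$ is nonempty, then $\bigcap_{i\in I}A_i$ meets $G^\circ$ for every $\varepsilon>0$. If it is empty, then $\max_{i\in I}\operatorname{dist}(\cdot,K_i)$ has a positive minimum on $G$. Any $\varepsilon>0$ below these finitely many minima gives (4.7). □

### 4.2. CONNECTED COMPONENTS

Let $\kappa_k(S)$ be the largest number of components of an upper level set of $k$ objectives on $S$. The maximum is unchanged if only sets $U(F(x))$ are allowed, since $F_i$ may be replaced by $\min\{F_i,c_i\}$.

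PROPOSITION 10. *Let $s_j$ be the number of $j$-dimensional faces of $S$ that are simplices.*

1. *One has $\sum_j\binom{k-1}{j}s_j\le\kappa_k(S)\le L_k(S)$. The lower bound is realized by the distances to $k$ polytopes.*
2. *One has $\kappa_k(S)=L_k(S)$ if and only if every face of dimension less than $k$ is a simplex.*

*Proof.* The upper bound is in Proposition 3. For the lower bound, apply Lemma 9 with $q=k$, and take $F_i=\operatorname{dist}(\cdot,K_i)$ and $c_i=\varepsilon$. The nerve of a $j$-dimensional simplex face is $\Sigma_j$, and the nerve of any other face is the full simplex. By Lemma 2, $\dim E_j^0=\binom{k-1}{j}s_j$ and $E_j^1=0$. Now (2.3) gives $\beta_0(U)=\sum_j\binom{k-1}{j}s_j$. This proves Part 1 and the sufficiency in Part 2.

For the necessity we may assume $k\ge3$. Let $U$ have $L_k(S)$ components, and apply Lemma 6 to all of them. Each $j$-dimensional face must be assigned exactly $\binom{k-1}{j}$ times. For an edge $e$, Lemma 2 then gives $\dim\tilde H_0(N_e)\ge k-1$, so $N_e$ has $k$ vertices. Hence

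$$\text{every }C_i\text{ meets every edge of }S. \tag{4.9}$$

Let $G$ be a face of dimension $j$, with $2\le j\le k-1$. It is assigned to some component $W$, so $\emptyset\ne W\cap G\subset G^\circ$. Take $x\in W\cap G$.

By separation, there are nonconstant affine functions $\ell_i$ on $\operatorname{aff}G$ with $\ell_i(x)=0$ and $\ell_i\ge0$ on $C_i\cap G$. Since $C_i\cap G$ is open in $G$, a zero of $\ell_i$ in this set would be a local, hence global, minimizer of $\ell_i$ on $G$. This is impossible because $\ell_i$ takes negative values near $x\in G^\circ$. Therefore

$$\ell_i>0\quad\text{on }C_i\cap G. \tag{4.10}$$

No direction in $\operatorname{aff}G$ decreases all the $\ell_i$. Otherwise, by (4.10), a segment in $U$ would join $x$ to the relative boundary of $G$, which $W$ does not meet. So zero lies in the convex hull of the gradients. By Carathéodory's theorem there are a nonempty $I\subset[k]$ with $|I|\le j+1$ and numbers $\lambda_i>0$ such that

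$$\sum_{i\in I}\lambda_i\ell_i=0.$$

The halfspaces $\{\ell_i\le0\}$, $i\in I$, therefore cover $G$.

We claim that each of them contains at most one vertex of $G$. Suppose that $v\ne w$ are vertices with $\ell_i(v)\le\ell_i(w)\le0$. The vector $v-w$ is a nonzero nonnegative combination of the edge directions of $G$ at $w$, so $\ell_i$ is nonincreasing along one of these edges. That edge lies in $\{\ell_i\le0\}$, contradicting (4.9) and (4.10).

It follows that $G$ has at most $j+1$ vertices, so it is a simplex. □

COROLLARY 11. *If $S$ is a simplex, then $\kappa_k(S)=\binom{n+k}{n}$ for all $k$. If $S$ is simplicial but not a simplex, then $\kappa_k(S)=L_k(S)$ for $k\le n$, and $\kappa_{n+1}(S)=L_{n+1}(S)-1$.*

*Proof.* For a simplex, use $f_j=\binom{n+1}{j+1}$ and Vandermonde's identity. Otherwise, the two bounds in Part 1 of Proposition 10 differ by $\binom{k-1}{n}$, and for $k=n+1$ Part 2 excludes the upper one. □

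For instance, with three objectives on a quadrilateral, the largest number of strict local maximizers of $\psi$ is $13$, while the largest number of components of an upper level set is $12$.

### 4.3. ALL BETTI NUMBERS

PROPOSITION 12. *Let $0\le p\le n-1$.*

1. *If every face of dimension less than $k+p$ is a simplex, there are $k$ convex piecewise-linear objectives and an upper level set $U$ with $\beta_p(U)=B_{k,p}(S)$.*
2. *For every $S$ there are $k$ upper-semicontinuous quasiconvex objectives and an upper level set $U$ for which $\beta_p(U)$ is at least the largest term in (2.4). In particular,*
$$\beta_p(U)\ge B_{k,p}(S)/\min\{k,n+1\}.$$

*Proof.* We use the fact that, for $d\ge p$, the group $H^{p-1}(\mathscr F^d)$ is zero if $p\ne1$ and consists of the constants if $p=1$.

For Part 1, apply Lemma 9 with $q=k+p$ and the maximum norm. For $i\in[k]$ put

$$F_i=\max\{\operatorname{dist}(\cdot,K_l):l=i\text{ or }k<l\le k+p\},\qquad c_i=\varepsilon.$$

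By (4.7) and the assumption on the faces, a nonempty $I\subset[k]$ belongs to $N_G$ if and only if $|I|+p\le\dim G$. Thus $U_p=\mathscr F^p$, and every face of dimension $j>p$ has nerve $\Sigma_{j-p}$. For $j>p$, Lemma 2 gives

$$\dim E_j^p=\binom{k-1}{j-p}f_j,\qquad E_j^r=0\quad(r\ne p).$$

By the exact sequence in degree $p-1$, each $H^{p-1}(U_j)$ with $j\ge p$ injects into $H^{p-1}(\mathscr F^p)$. It is therefore zero or consists of the constants, and the first map in (2.3) is onto for $j>p$. Consequently

$$\beta_p(U_j)=\beta_p(U_{j-1})+\dim E_j^p\qquad(j>p),$$

which proves Part 1.

For Part 2, the first term of (2.4) is attained by taking every $C_i$ equal to $S\setminus\mathscr F^p$. Consider another nonzero term, with index $j$, so that $r=j-p$ lies between $1$ and $k-1$.

For each $j$-dimensional face $G$, choose an affine surjection $\operatorname{aff}G\to\mathbb R^r$. Choose also a simple arrangement of $k$ hyperplanes in $\mathbb R^r$ whose vertices lie in the image of $G^\circ$. Let $C_{G,i}\subset G^\circ$ be the preimage of a thin open slab around the $i$-th hyperplane. If the slabs are thin enough, these sets have nerve $\Sigma_r$. Put

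$$C_i=(S\setminus\mathscr F^j)\cup\bigcup_{\dim G=j}C_{G,i}.$$

This set is open in $S$. It is also convex: unless two distinct points of it lie in the same $C_{G,i}$, the open segment between them lies in the relative interior of a face of dimension greater than $j$. The same argument applies to $S\setminus\mathscr F^p$ above.

Here $U=U_j$ and $U_{j-1}=\mathscr F^{j-1}$. The first map in (2.3) is again onto, so $E_j^p$ injects into $H^p(U)$. Hence $\beta_p(U)\ge\binom{k-1}{j-p}f_j$. Finally, (2.4) has at most $\min\{k,n+1\}$ nonzero terms. □

COROLLARY 13.

1. *On the $n$-simplex, for $1\le p\le n-1$, the largest possible $p$-th Betti number of an upper level set of $k$ objectives is*
$$\binom{n+k}{n-p}-\binom np.$$
2. *For fixed $k$ and $n\to\infty$,*
$$\kappa_k([0,1]^n)=(1+O(1/n))\binom{n}{k-1}2^{n-k+1}.$$

*Proof.* For the simplex, $\beta_p(\mathscr F^p)=\binom n{p+1}$. By Vandermonde's identity, the sum in (2.4) equals $\binom{n+k}{n-p}-\binom{n+1}{p+1}$. Part 1 follows from Propositions 3 and 12.

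For the cube, $f_j=\binom nj2^{n-j}$. The terms of (1.1) with $j<k-1$ add up to $O(1/n)$ times the term with $j=k-1$. That term is a lower bound by Part 2 of Proposition 12. □

## 5. Application: Location of an obnoxious facility

Let $S\subset\mathbb R^2$ be a convex polygon with $m$ edges. A facility is to be placed in $S$, far from nonempty compact convex regions $R_1,\dots,R_k$, which may overlap; see [8] for models of this kind. The protection of region $i$ is measured by

$$F_i(x)=g_i\Big(\min_{a\in R_i}\gamma_i(x-a)\Big),$$

where $\gamma_i$ is a finite gauge and $g_i$ is continuous and nondecreasing. These functions are continuous and quasiconvex. The maximin problem seeks to maximize $\min_iF_i$, and $U(c)$ is the set of sites complying with safety standards $c$.

PROPOSITION 14.

1. *The maximin objective has at most $\binom{k+2}{2}+(m-3)k$ peaks.*
2. *The set $U(c)$ has at most $\binom{k+2}{2}+\binom m4\frac{m(m-3)}2$ components.*
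3. *If $S$ is a triangle, both bounds are attained by Euclidean distances to $k$ triangular regions.*

*Proof.* Part 1 follows from Proposition 7, since

$$L_k(S)=mk+\binom{k-1}{2}=\binom{k+2}{2}+(m-3)k.$$

For Part 2, let $e_i$ be the number of edges met by $C_i$. If $e_i\ge4$, choose points of $C_i$ in the relative interiors of four edges. Choose vertices $w_1,\dots,w_4$ of $S$ that alternate with these points along the boundary. The lines $w_1w_3$ and $w_2w_4$ cross at an interior point $z$ of $S$, and each of their four open quadrants contains one of the chosen points. Hence $z\in C_i$.

Assign each such $i$ to one crossing $z\in C_i$, and let $t_z$ be the number of indices assigned to $z$. The sums below run over the at most $\binom m4$ crossings with $t_z\ge1$.

The intersection of $U$ with the boundary of $S$ is obtained by deleting $\sum_ie_i$ arcs from a closed curve. The number of components of $U$ meeting the boundary is therefore at most

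$$\max\Big\{1,\sum_ie_i\Big\}\le3k+(m-3)\sum_zt_z.$$

By Lemma 2, the number of other components is at most $\dim\tilde H_1(N_S)$. The indices assigned to $z$ span a full simplex of $N_S$. These simplices have disjoint vertex sets, and all their $1$-cycles are boundaries. Thus

$$\dim\tilde H_1(N_S)\le\binom{k-1}{2}-\sum_z\binom{t_z-1}{2}.$$

Over integers $t\ge1$, the expression $(m-3)t-\binom{t-1}{2}$ has maximum $m(m-3)/2$, attained at $t=m-2$. Adding the two estimates proves Part 2.

For Part 3, take the regions $K_i$ of Lemma 9, which are triangles in this case. By the proof of Proposition 10, $U(\varepsilon,\dots,\varepsilon)$ has $\binom{k+2}{2}$ components. Each contains a peak, obtained by maximizing $\min_iF_i$ over it. □

The proof of Part 2 uses only quasiconvexity and upper-semicontinuity. For general objectives on a fixed polygon with $m\ge4$, the largest number of local optima therefore exceeds the largest number of components by at least $(m-3)k-O(1)$. We do not know the exact value of $\kappa_k(S)$ for all $k$ on these polygons, or on cubes.
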